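\documentclass[10pt,twocolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\POPS}{{\mathrm{POPS}}(d,g)}
\newcommand{\E}{{\mathbf{E}}}
\newcommand{\N}{{\mathbb{N}}}

\begin{document}

\title{Randomized On-Line Permutation Routing in $\POPS$ Networks, $d\ge g$,\\ with the Optimal Leading Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a $\POPS$ network with $n=dg$ processors, $d\ge g\ge2$, can route any permutation on-line in $2d/g+O((d/g)^{0.99})+O(\log^*g)$ randomized slots with high probability. Each message holds at most one packet and $O(\log n)$ control bits. The previous bound, due to Mei and Rizzi, is $5c\lceil d/g\rceil+o(d/g)+O(\log\log g)$, where $5c\approx19.6$. Some permutations need $2d/(g+1)$ slots even off-line. Hence, when $g$ grows and $d/g=\omega(\log^*g)$, the worst-case on-line and off-line routing times are asymptotically equal. The algorithm avoids almost all contention by means of Hellman's method for inverting functions. We also prove that, for $d\ge g$ and large $g$, an on-line algorithm that never causes a conflict needs $\Omega(\log n)$ slots, even if it is randomized. This settles a conjecture of Mei and Rizzi.
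\end{abstract}

\section{Introduction}

Optical couplers are the scarce resource of the Partitioned Optical Passive Stars (POPS) network~\cite{pops}, and a routing algorithm should keep them busy with useful traffic. This paper asks how much of their capacity must be given up when the traffic is not known in advance.

Write $\N_k=\{0,\dots,k-1\}$. A $\POPS$ network has $n=dg$ processors, arranged in $g$ groups of $d$. For all $a,b\in\N_g$, a coupler $c(b,a)$ leads from group~$a$ to group~$b$. In one \emph{slot}, a processor may send one message to any subset of the couplers leaving its group, and may listen to one coupler entering it. If a coupler has exactly one sender, all its listeners get the message. If it has several, there is a \emph{conflict} and the listeners hear nothing. A message consists of at most one indivisible packet and $O(\log n)$ control bits, that is, a constant number of addresses. Processors have private coins. We count slots, and do not charge for local computation or memory. We assume $d\ge g\ge2$ throughout.

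In the \emph{permutation routing problem}, processor~$i$ starts with a packet $p_i$ addressed to processor $\pi(i)$, where $\pi$ is a permutation of $\N_n$. In the \emph{off-line} version everybody knows $\pi$. Then $2\lceil d/g\rceil$ slots suffice, and this is essentially optimal in the worst case~\cite{mr03,sahni}. In the \emph{on-line} version processor~$i$ knows only $\pi(i)$.

Datta and Soundaralakshmi~\cite{ds} solved the on-line problem deterministically in $O(\frac dg\log g\log\log g)$ slots. Rajasekaran and Davila~\cite{rd} gave a randomized algorithm with $O(\frac dg+\log g)$ slots. The best published bounds we know of are those of Mei and Rizzi~\cite{mr}: $O(\frac dg\log g)$ deterministic slots, and
\[
5c\lceil d/g\rceil+o(d/g)+O(\log\log g),\qquad c=e^{1+1/e},
\]
randomized slots. For large $d/g$, the latter is almost ten times the off-line bound. A bound of similar shape is known for routing on the completely connected optical computer~\cite{gjlr}.

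Our main result (Theorem~\ref{thm:main}) removes this factor. Any permutation can be routed on-line in
\[
2d/g+O\big((d/g)^{0.99}\big)+O(\log^*g)
\]
slots \emph{with high probability}. By this we mean probability at least $1-n^{-C}$ for any prescribed constant $C$, on which the hidden constants may depend. These constants are very large, and the result is a theoretical one.

To see the difficulty, note that $2d/g$ slots pay for two transmissions per packet and nothing else. Uncoordinated random attempts, as in~\cite{mr}, leave a constant fraction of the couplers idle or jammed. Reserving a coupler for each packet by a separate message is also too expensive. Moreover, the destination must learn when and where to listen.

We exploit the fact that listening never causes a conflict. Packets make their first hop on a schedule that ignores their destinations, and control information rides on the same messages. To schedule the second hop, a group must find out which of its packets go to each other group, that is, it must invert a function. Hellman's method~\cite{hellman} inverts a function by evaluating it along chains and storing only their ends. Here an evaluation is done by listening. Only the ends of the chains compete for couplers, and there are far fewer chains than packets.

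Conflicts cannot be dispensed with entirely. Mei and Rizzi conjectured that deterministic conflict-free algorithms need $\Omega(\log n)$ slots when $d=\Theta(g)$; this is the second conjecture in~\cite[Section~II]{mr}. Theorem~\ref{thm:free} proves it for large $g$ and all $d\ge g$, and for randomized algorithms as well.

Several ingredients are borrowed. Random intermediate groups go back to Valiant and Brebner~\cite{vb}. Hellman's method was made rigorous for general functions by Fiat and Naor~\cite{fn}, and chains that change function at every step appear in~\cite{oechslin}. We use the Reed--Muller batch codes of Ishai et al.~\cite{ikos} and a Feistel-type shuffle~\cite{lr}. The $\log^*g$ term comes from adapting the known technique of making more attempts as fewer contenders remain~\cite{mv,sw,lw}. The lower bound combines the degree method for exclusive-write machines~\cite{dkr} with a theorem of Dafni et al.~\cite{dfllv}.

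\section{Two Lower Bounds}

Both bounds of this section hold with any number of control bits. The first is known, and we repeat its short proof.

\begin{proposition}[\cite{mr03}]
\label{pro:lower}
Some permutation needs at least $2d/(g+1)$ slots, even off-line.
\end{proposition}
\begin{proof}
Send every group $a$ to group $a+1\bmod g$. In $T$ slots at most $gT$ packets arrive in one hop, and the others need two. Thus $g^2T\ge2dg-gT$.
\end{proof}

An algorithm is \emph{conflict-free} if no conflict occurs for any permutation and any outcome of the coins. We show that, in a fast algorithm of this kind, exchanging the destinations of two packets usually affects two disjoint sets of groups. Neither packet can then reach its new destination.

The \emph{degree} of a function of $\pi$ is the least degree of a real polynomial in the indicators $[\pi(i)=j]$ that agrees with it on all permutations. A \emph{certificate} for $f$ at $\pi$ is a set $I\subseteq\N_n$ such that $f(\pi')=f(\pi)$ for every permutation $\pi'$ that agrees with $\pi$ on $I$.

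\begin{theorem}[{\cite[Theorem~1.1]{dfllv}}]
\label{thm:cert}
A Boolean function of degree at most $D$, $D\ge2$, on the permutations of $\N_n$ has a certificate of size $D^{O(1)}$ at every permutation.
\end{theorem}

\begin{theorem}
\label{thm:free}
There is a constant $\gamma>0$ such that, for all large enough $g$ and all $d\ge g$, every conflict-free on-line algorithm with $T\le\gamma\log n$ slots fails on some permutation with probability at least $1/2$.
\end{theorem}
\begin{proof}
Fix the coins. The \emph{view} of a processor consists of its input and of all it has heard, including the identities of the packets. We claim that, after $\tau$ slots, the indicator of any value of a view has degree at most $2^\tau$. This is clear for $\tau=0$. As there are no conflicts, the indicator that a coupler carries a given message in slot $\tau+1$ is the sum, over all processors, of the indicators that they send that message to it. So it has degree at most $2^\tau$, and so has the indicator of silence. The indicator of a new view is the product of the indicators of an old view and of the content of one coupler. The claim follows.

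Given $\pi$, use Theorem~\ref{thm:cert} to fix, for every coupler and slot, a certificate of its content of size at most $K=2^{O(T)}$. Index $i$ \emph{touches} the coupler in that slot if $i$ belongs to the certificate or the coupler carries $p_i$. Let $\Gamma_i$ consist of the groups of $i$ and $\pi(i)$, and of both end groups of every coupler that $i$ ever touches. A group belongs to at most $2d+2gT(K+1)$ of the sets $\Gamma_i$. For independent uniform $i,j$, therefore,
\[
\Pr[\Gamma_i\cap\Gamma_j\ne\emptyset]\le
\left(\frac2{\sqrt g}+\frac{2T(K+1)\sqrt g}{d}\right)^2 .
\]
Since $\sqrt g/d\le n^{-1/4}$, this is at most $1/2$ for small $\gamma$ and large~$g$.

Let $\pi'$ be $\pi$ with the destinations of $i$ and $j$ exchanged, and suppose that $\Gamma_i\cap\Gamma_j=\emptyset$. Consider a coupler that carries $p_i$ in some slot under $\pi'$. Either its certificate contains $i$ or $j$, or it carries $p_i$ under $\pi$ too. So it is touched by $i$ or $j$, and its ends are both in $\Gamma_i$ or both in $\Gamma_j$. Hence $p_i$ never leaves the groups of $\Gamma_i$, while its destination lies in a group of $\Gamma_j$.

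If $\pi$ is uniform, so is $\pi'$. Thus the algorithm fails on at least half of the permutations for every outcome of the coins, and averaging gives the theorem.
\end{proof}

\section{A Randomized Algorithm}

Put $h=d/g$. We need two standard martingale tail bounds; see~\cite{mcd,dp}.

\begin{fact}[Chernoff Bound]
Let $Z_1,Z_2,\dots,Z_N\in[0,\beta]$ be adapted to a filtration $(\mathcal F_i)$, and suppose that $\sum_i\E[Z_i\mid\mathcal F_{i-1}]\le M$ always. Then $\Pr[\sum_iZ_i\ge2M]\le e^{-M/(3\beta)}$.
\end{fact}

\begin{fact}[Azuma's Inequality]
Let $\Phi$ be a function of finitely many independent variables. Suppose that changing the $i$-th variable changes $\Phi$ by at most $c_i$, where $c_i$ may depend on the earlier variables, and that $\sum_ic_i^2\le V$ always. Then $\Pr[\Phi\ge\E\Phi+\theta]\le e^{-\theta^2/(2V)}$ for $\theta>0$.
\end{fact}

A \emph{word} is a string of $O(\log n)$ bits. The \emph{class} of a processor is its index within its group, modulo $g$. In each group, a class has at most $\lceil h\rceil\le2h$ members. For $x\in\N_g$, \emph{port} $(a,x)$ is the processor of index $x$ in group~$a$. It serves as the relay for coupler $c(a,x)$. Ports provide two services to all groups at once.
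\begin{itemize}
\item A random table of $g$ words is \emph{published} to group $a$ in one slot. Port $(x,a)$ draws the $x$-th word and sends it on $c(a,x)$, and each processor of group $a$ reads one word of its choice. The same table can be published again later.
\item Group $a$ has $g$ \emph{mailboxes}. One writes to mailbox $x$ by sending on $c(x,a)$. Port $(x,a)$ then repeats what it heard on $c(a,x)$, where anybody in group $a$ can read it. A mailbox with several writers is empty.
\end{itemize}

\subsection{The Sparse Case}

Consider a set of packets with distinct destinations, stored at most one per processor. The set is \emph{$\Delta$-sparse} if every group stores at most $\Delta$ of them and is the destination of at most $\Delta$ of them. We first route such sets, for a known $\Delta$, without regard to constant factors. The first step is a variant of the step of~\cite{mr}.

\begin{lemma}
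\label{lem:halve}
On a $\Delta$-sparse set, a round of $O(1+\Delta/g)$ slots delivers each packet with probability at least $7/8$. The remaining set is $\Delta/2$-sparse with probability at least $1-4ge^{-\Delta/(48h)}$.
\end{lemma}
\begin{proof}
Publish a fresh hash function for every class of every group. It gives each member a uniform value in $\N_g$, and two members get equal values with probability at most $1/g$. A universal hash function~\cite{cw} followed by a random shift does this and fits in a word.

There are $R=\lceil24\Delta/g\rceil$ subrounds of $O(1)$ slots. A packet going from group $a$ to group $b$ picks a uniform subround and a uniform $r\in\N_g$. In that subround a copy travels over $c(r,a)$ and $c(b,r)$ to port $(b,r)$. The hash functions are published again, and the port writes the copy to the mailbox given by the hash value of the destination. Every processor reads the mailbox given by its own value. In one more slot the port checks whether its write succeeded. If so, an acknowledgment retraces the two hops, without conflicts, and the original is deleted.

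Two packets \emph{clash} if they pick the same subround and one of the following holds: they pick the same $r$ and share their current group or their destination group; or they share their destination group and their hash value. A packet with no clash is delivered. It has a clash with probability at most $3\Delta/(Rg)\le1/8$.

A \emph{bundle} is the set of packets addressed to one class of one group. Different bundles use independent randomness. Reveal them in a fixed order. Given the earlier bundles, a packet clashes within its own or an earlier bundle with probability at most $1/8$. By the Chernoff bound with $\beta=2h$, this happens to fewer than $\Delta/4$ members of any fixed set of at most $\Delta$ packets, except with probability $e^{-\Delta/(48h)}$. The reverse order accounts for all other clashes. A union bound over the two orders and the $2g$ relevant sets ends the proof.
\end{proof}

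Once few packets are left, each of them can try many intermediate groups in a single slot. A \emph{request} is issued by a port, at most one per port. It has an \emph{origin}, the group of the port, and a \emph{target} group. Two requests are \emph{neighbors} if they have the same origin or the same target.

\begin{lemma}
\label{lem:color}
Let $C$ be a constant, $g$ large enough, and $G$ an integer with $\sqrt g\le G\le g$. Suppose that each group is the origin of at most $G/256$ requests and the target of at most $G/256$. In $O(\log^*g)$ slots, with probability at least $1-g^{-C}$, every request obtains a color in $\N_G$ different from those of its neighbors.
\end{lemma}
\begin{proof}
Let $\sigma\le\sigma^*:=\lfloor\frac12\log_2G\rfloor$. There is a family of $3G^2$ lists in $\N_G^\sigma$ with this property: for every set of at most $G/16$ colors, at most a $2^{1-\sigma}$ fraction of the lists have half or more of their terms in the set. Indeed, a random list does so with probability at most $2^\sigma16^{-\sigma/2}=2^{-\sigma}$. By the Chernoff bound, a random family fails for a given set with probability at most $e^{-G}$, and there are at most $2^G$ sets. Fix such a family for every $\sigma$. A list is then named by one word.

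In a round with parameter $\sigma$, every uncolored request draws a uniform list from the family. For a request with origin $a$ and target $b$, the first five slots are as follows.
\begin{enumerate}
\item The request, with the names of its port and list, is sent on $c(r,a)$ for every $r$ in the list.
\item Port $(r,a)$ forwards it on $c(b,r)$.
\item Port $(b,r)$ repeats it on $c(r,b)$, to which port $(r,a)$ listens.
\item If port $(r,a)$ hears the request it forwarded, it returns it to port $(a,r)$. Color $r$ is now \emph{confirmed} for the request.
\item If $r$ is confirmed, port $(a,r)$ sends the number $r$ on $c(r',a)$ for every $r'\ge r$ in the list.
\end{enumerate}
A confirmed color occurs in no other list of the same origin. Hence port $(r,a)$ hears the number $r$ in slot~5 exactly when $r$ is the least color confirmed for a request. The request then takes color $r$, and is told so through port $(a,r)$ and the mailbox of its own port. In all later rounds port $(r,a)$ ignores what it hears in slot~1 and sends a dummy on $c(b,r)$ in slot~2. It follows that neighbors never take the same color. Also, a listed color is confirmed whenever no neighbor owns or lists it.

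Suppose that each group is the origin, and the target, of at most $D=G/(64\sigma)$ uncolored requests. This holds initially with $\sigma=4$. The neighbors of a request own or list at most $G/128+2D\sigma\le G/16$ colors. Order the uncolored requests. If one of them fails, then at least half of its terms are owned by neighbors or listed by earlier neighbors, or at least half are listed by later neighbors. When the lists are revealed in the corresponding order, each of these events has conditional probability at most $2^{1-\sigma}$.

By the Chernoff bound, at most $2^{3-\sigma}D$ requests per origin and per target remain, except with probability $4g\exp(-\Omega(g^{1/4}/\log g))$. The next round may thus use the parameter $\min\{\sigma2^{\sigma-3},\sigma^*\}$, which reaches $\sigma^*$ in $O(\log^*g)$ rounds. From then on a request fails a round with probability at most $2^{2-\sigma^*}\le8g^{-1/4}$, and a constant number of further rounds suffices.
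\end{proof}

\begin{theorem}
\label{thm:sparse}
A $\Delta$-sparse set, $\Delta\le d$, can be routed in $O((1+\Delta/g)\log(2h)+\log^*g)$ slots with high probability.
\end{theorem}
\begin{proof}
If $g\le(2h)^{10}$ or $g$ is bounded by a constant, then $\log n=O(\log(2h))$, and $O(\log n)$ rounds of Lemma~\ref{lem:halve} deliver everything. Otherwise $n\le g^3$ and $G:=\lfloor g/\lceil h\rceil\rfloor\ge g^{0.8}$. With high probability, $O(\log(2h))$ rounds of Lemma~\ref{lem:halve} make the set $G/256$-sparse.

We now use the following \emph{naming} procedure. Processors of group $a$ mark class $x$ by writing a dummy to mailbox $x$. Port $(a,x)$ writes there too, and so detects whether anybody else did. Suppose that at most $G/256$ classes per group are marked. The port of each marked class issues a request whose target is its own group. It obtains a color $j$ by Lemma~\ref{lem:color} and posts $j$ in its mailbox. The $z$-th member of the class, $z\in\N_{\lceil h\rceil}$, gets the name $j\lceil h\rceil+z<g$. Names are distinct within a group, and anybody in the group can look one up in $O(1)$ slots.

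Mark and name the classes that store packets. Move each packet, through a mailbox, to the port whose index is the name of its processor. Color the packets by Lemma~\ref{lem:color}, with their destination groups as targets. A packet of color $r$ then travels over $c(r,a)$ and $c(b,r)$ without conflicts. Finally, the receiving ports mark the classes of the destinations, these classes are named, and each packet is handed over through the mailbox given by the name of its destination.
\end{proof}

\subsection{The General Case}

If $h$ is bounded by a constant, Theorem~\ref{thm:sparse} with $\Delta=d$ is all we need. So let $h$ exceed a large constant depending on $C$. Let $m\ge256$ be the largest power of two not exceeding $h^{1/50}$. Our goal is to deliver all but $O(d/m)$ packets per group in $2h+O(h/m)$ slots. Set
\begin{gather*}
t=m^2,\quad \mu=m^6,\quad q=m^{10},\quad L=q^2/\mu=m^{14},\\
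S=tq^2=m^{22},\quad H=\lfloor h/S\rfloor\ge2^{13}.
\end{gather*}
The tail bounds below are all $\exp(-\Omega(d^{1/10}))$. Since $n\le d^2$ and $d\ge h$ is large, they survive union bounds over $n^{O(1)}$ events.

A \emph{pass} is a sequence of $S$ slots. It is cut into $t$ \emph{blocks} of $q^2$ slots, and each block into $L$ \emph{layers} of $\mu$ slots. The $\ell$-th layers of the $t$ blocks form \emph{window}~$\ell$. Other slots may be inserted between blocks.

\subsubsection{Shuffling}
Every processor has a \emph{position} in $\N_d$, initially its index within its group. Identify the first $HSg$ positions with the triples $(k,s,x)\in\N_H\times\N_S\times\N_g$. The remaining positions, fewer than $Sg$, are \emph{idle}. A packet whose source ends up in position $(k,s,r)$ will make its first hop to group $r$, in slot $s$ of the $k$-th pass. To balance the load, we permute the positions at random. No packet moves while we do so.

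Let $w=\lfloor\sqrt d\rfloor$. To \emph{stir} a $w\times w$ array of positions, rotate every row, then every column, then every row, each by an independent uniform amount. A \emph{mix} stirs the first $w^2$ positions and then the last $w^2$. Each group independently performs five mixes, that is, 30 rounds of rotations. The amounts of one round are published in $\lceil w/g\rceil$ slots. So every processor learns its final position in $O(\sqrt h)$ slots. The position of a packet is the final position of its source.

The processors with \emph{final} position $(k,\cdot,\cdot)$ form \emph{cohort}~$k$, and the one at $(k,s,x)$ is its \emph{member} $(s,x)$ in that group. The processor with \emph{initial} position $(k,s,x)$ is \emph{catcher} $(k,s,x)$ of its group. Catchers will pick up packets whose destinations are not listening. A packet is \emph{withheld}, and stays at its source, if its position is idle, or if its position is $(k,\cdot,\cdot)$ and its destination is a catcher $(k,\cdot,\cdot)$.

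For a cohort $k$ and a layer $\lambda$, consider the packets of the whole network with position $(k,s,x)$, $s\in\lambda$. Let $A(k,\lambda,r,b)$ count those with $x=r$ and destination in group $b$. Let $B(k,\lambda,b,y)$ count those with destination in class $y$ of group $b$. The \emph{excess} of a count $Z$ is $\max\{Z-\mu,0\}$.

\begin{lemma}
\label{lem:shuffle}
There is a bound $X=O(d/m^3)$ such that, with high probability, none of the following exceeds $X$ for any groups $b$ and $r$:
\begin{enumerate}
\item the number of withheld packets with source in $b$, and the number with destination in $b$;
\item the total excess of the counts $A(\cdot,\cdot,\cdot,b)$, and that of the counts $B(\cdot,\cdot,b,\cdot)$;
\item the total excess of the counts $A(\cdot,\cdot,r,\cdot)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Follow two distinct positions of an array through a stir. The first round puts them in different columns with probability at least $1-1/w$. In that case the second round makes their rows independent and uniform. If these rows differ, the third round does the same for the columns.

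Since $d-w^2\le2w$, any position lies in the second array after the first stir with probability $1-O(1/w)$. So one mix brings any pair within total variation distance $O(1/w)$ of the uniform distribution on ordered pairs of distinct positions. That distribution is stationary, so five mixes give distance $O(w^{-5})$. Consequently, a packet gets a given position with probability $(1\pm O(1/w))/d$. Two packets get two given positions with probability at most $(1+O(1/w))/d^2$; for different source groups this follows from independence.

At most $2Sg$ positions cause a given packet to be withheld. Hence the quantities in item~1 have mean $O(Sg)=O(d/m^3)$. A count $A$ involves $d$ packets and $\mu$ positions, and a count $B$ involves $h\pm1$ packets and $\mu g$ positions. As $w,h\ge\mu$, each count $Z$ satisfies
\[
\E Z=\mu\pm O(1),\qquad \E[Z(Z-1)]\le\mu^2+O(\mu).
\]
Thus $\E[(Z-\mu)^2]=O(\mu)$, and the mean excess is $O(\sqrt\mu)$. Each total in items~2 and~3 has $HSg/\mu\le d/\mu$ terms, so its mean is $O(d/m^3)$.

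Each quantity depends on the positions of a fixed set $Q$ of packets, and changes by at most one when one packet changes position. Here $|Q|=d$ in items~1 and~2, and $|Q|=dg$ in item~3. Reveal the rotations round by round. Changing one rotation affects only the packets then in its row or column. Their number is at most $w$ and is determined by the earlier rounds. So Azuma's inequality applies with $V=30w|Q|$. If $|Q|\le d^{5/4}$, a deviation of $d/m^3$ has probability at most $\exp(-d^{1/4}/(60m^6))$.

This leaves item~3 with $g>d^{1/4}$. Now treat the whole shuffle of a group as one variable. A group contributes at most $h$ packets to the counts $A(\cdot,\cdot,r,\cdot)$. So we can take $V=gh^2$, and the same deviation has probability at most $\exp(-g/(2m^6))$.
\end{proof}

\subsubsection{Reading Many Words}
Our processors will want several words from a block, and some of these may be on different couplers in the same slot. A batch code~\cite{ikos} solves this problem.

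\begin{lemma}
\label{lem:batch}
A sequence of $q^2$ words can be encoded as $q^2$ shares of 16 words each, with the following property. Suppose that during a block every coupler entering a group carries an encoded sequence, one share per slot. Then each processor of the group can recover any $q/8$ of the original words, chosen before the block from any of the sequences.
\end{lemma}
\begin{proof}
Regard words as vectors over the field $\mathbb F$ with $4q$ elements. Interpolate the sequence, on a fixed $q\times q$ grid in $\mathbb F^2$, by a polynomial of degree less than $q$ in each variable. Split the $16q^2$ points of $\mathbb F^2$ into fixed sets of 16, one per slot. A share lists the values on one set. On a line the polynomial has degree at most $2q-2$, so any $2q-1$ values determine it there.

The processor plans its reads one at a time, reserving fewer than $2q$ slots for each. At any time the reserved slots account for fewer than $16\cdot2q\cdot q/8=4q^2$ points. The $4q+1$ lines through the next wanted point are otherwise disjoint. So one of them has fewer than $q$ reserved points among its $4q-1$ other points. The processor reserves the slots of $2q-1$ free points of this line, and listens to the relevant coupler in them.
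\end{proof}

\subsubsection{Searching}
A \emph{board} of a group has one entry for each slot of a pass and each incoming coupler. An entry is either blank or a one-word \emph{record} with a \emph{key} in $\N_g$. The board is \emph{shown} by transmitting it in a pass, block by block, in the code of Lemma~\ref{lem:batch}.

We now let one cohort \emph{search} a board that is shown twice. Member $(s,y)$ looks for the records with key $y$ in the layer that contains slot $s$. It has no time to read that layer, which has $\mu g$ entries.

Give a blank entry on the coupler from group $x$ the dummy key $x$. Identify the entries of any layer with $\mathcal E=\N_\mu\times\N_g$. The layers of a window then define key functions $f_1,\dots,f_t:\mathcal E\to\N_g$. Put
\[
\nu=\lceil g/(30t)\rceil,\qquad J=\lceil m\mu g/\nu\rceil .
\]
Then $J\le30m^9\le q/8-1$ and $m\mu g\le J\nu\le2m\mu g$. For $1\le j\le J$, take fresh, independent, uniformly random tables
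\[
F_{j,i}:\N_g\to\mathcal E\ \ (1\le i<t),\qquad F_{j,t}:\N_g\to\N_{10\nu},
\]
common to all windows of the board. A \emph{$j$-walk} in a window proceeds by the rule $e_{i+1}=F_{j,i}(f_i(e_i))$. Its last value $e_{t+1}$ is its \emph{address}. In both showings, the tables $F_{1,i},\dots,F_{J,i}$ are each published twice after block $i$. By Lemma~\ref{lem:batch}, a processor can then follow one $j$-walk for every $j$, and one extra walk. The search has three steps.
\begin{enumerate}
\item \emph{First showing.} For each window and each $j$, some $\nu$ members act as \emph{builders}. Since $LJ\nu\le Sg$, no member has to do so twice. A builder picks a uniform start $e_1$ and follows the $j$-walk from it. Meanwhile, a member looking for key $y$ in layer $i$ of a window follows, for every $j$, the $j$-walk from $e_{i+1}=F_{j,i}(y)$.
\item \emph{Exchange.} For each window and each $j$ there are $10\nu$ mailboxes, one per address. Every builder writes its start to the mailbox of its address. Every member reads the mailboxes of its $J$ addresses. By reusing the $g$ actual mailboxes, this takes $2\lceil10L\nu/g\rceil$ slots for each $j$.
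\item \emph{Second showing.} Every member follows the walks from the starts it has read. When one of them reaches its layer at a record with its key, it adds the record to its \emph{list}. The list is sorted and has no repetitions.
\end{enumerate}
Members that look for the same key in the same layer obtain the same list. A record is \emph{missed} if it is not in the list for its layer and key. If a builder's walk passes through a record, the members looking for that record reach the same address as the builder. So the record is not missed if that builder is the only writer of its mailbox. Besides the two showings, the search takes
\begin{equation}
\label{eq:service}
O(tJ+LJ\nu/g)=O(m^{21})=O(S/m)
\end{equation}
slots, which we call \emph{service slots}.

The excess of a key in a layer is the excess of the number of records with that key. The key is \emph{heavy} in the layer if it has more than $2\mu$ records, and \emph{light} otherwise. Counting blanks, a light key has at most $3\mu$ entries, and a heavy key has at most three times its excess. A window is \emph{good} if the total excess of all keys in its layers is at most $\mu g/30$, and \emph{bad} otherwise. A record is \emph{regular} if its key is light and its window is good.

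\begin{lemma}
\label{lem:search}
Suppose that a group searches $H$ fixed boards with independent randomness. Each regular record is missed with probability at most $1/m$. With high probability, at most $2d/m$ regular records are missed in total.
\end{lemma}
\begin{proof}
Fix a window of a board and an index $j$. We generate the starts and the tables in a convenient way. Give each builder $z$ an \emph{ideal walk} $e^z_1,\dots,e^z_t\in\mathcal E$, $e^z_{t+1}\in\N_{10\nu}$, with all terms independent and uniform. Builder $z$ starts at $e^z_1$. Set $F_{j,i}(y)=e^z_{i+1}$ for the first $z$ with $f_i(e^z_i)=y$, and use a fresh uniform value if there is none. Given the terms of index at most $i$ and the earlier tables, the values of $F_{j,i}$ are independent and uniform. So the starts and tables have the correct joint distribution.

Call an ideal walk \emph{isolated} if it shares neither its address nor its key in any layer with any of the other $\nu-1$. If the ideal walk of $z$ is isolated, then builder $z$ follows it. By induction on $i$, every other builder is at $e^{z'}_i$ for some $z'\ne z$: it can pass from one ideal walk to another only where the two share a key. Hence $z$ is the only writer of its mailbox. So no record on an isolated ideal walk is missed.

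Fix a regular record of the window. The ideal walk of $z$ passes through it with probability $1/(\mu g)$. Given this, the walk fails to be isolated only in one of three cases.
\begin{itemize}
\item It meets a heavy key in another layer. Since the window is good, this has probability at most $1/10$.
\item All its keys are light, and another walk shares one of them. This has probability at most $(\nu-1)t\cdot3/g\le1/10$.
\item Another walk has its address. This has probability at most $1/10$.
\end{itemize}
At most one isolated walk passes through the record. So there is one with probability at least $0.7\nu/(\mu g)$. The $J$ indices are independent, and the record lies on no isolated walk with probability at most
\[
e^{-0.7J\nu/(\mu g)}\le e^{-0.7m}\le1/m.
\]

For the second claim, fix $\ell$ and apply the construction to window $\ell$ of each board. Let $U_\ell$ count the regular records of these windows that lie on no isolated walk. The windows have at most $d/L$ entries, so $\E U_\ell\le d/(mL)$. Moreover, $U_\ell$ is a function of $HJ\nu\le d$ independent ideal walks. Adding a walk destroys the isolation of at most $t+1$ others, one per layer and one through its address. Likewise, removing a walk isolates at most $t+1$ others. So replacing a walk changes $U_\ell$ by at most $t(t+2)\le2m^4$. By Azuma's inequality,
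\[
\Pr[U_\ell\ge2d/(mL)]\le\exp\big(-d/(8m^{38})\big).
\]
The same bound holds for the number of regular records actually missed in these windows. A union bound over $\ell$ completes the proof; it needs no independence between windows.
\end{proof}

\subsubsection{Routing}
Time is divided into \emph{phases} $0,\dots,H+2^{12}-2$. A phase consists of one pass of $S$ \emph{main slots}, some service slots, and finally $S$ \emph{delivery slots}. The main slots have a fixed schedule. In main slot $s$ of phase $\varphi$, the only sender on $c(x,a)$ is member $(s,x)$ of cohort $\varphi\bmod H$ in group $a$.

\emph{Job} $k$, for $k\in\N_H$, routes the packets of cohort $k$ that are not withheld. It has thirteen stages. Stage $i$ is transmitted in the main slots of phase $k+2^i-1$, and we call the cohort that sends in this phase \emph{crew}~$i$ of the job. A message in a main slot has one field for each stage, so a phase serves up to thirteen jobs at once. Only the field of stage~0 holds a packet. The others hold $O(1)$ words.

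In an \emph{echo} of an earlier stage, member $(s,x)$ in group $a$ sends on $c(x,a)$ the word that $c(a,x)$ carried in slot $s$ of that stage. In a \emph{coded echo}, it has listened to $c(a,x)$ during the whole block containing $s$, and sends its share of the encoding of that block. The stages are as follows.
\begin{enumerate}
\item[0)] Crew~0 sends its packets. Its member $(s,a)$ in group $r$ receives the packet of slot $s$ on $c(r,a)$ and becomes its \emph{holder}. The record of a packet is the index of its destination, which identifies it. The records arriving in group $r$ form the \emph{first board} of $r$. Their keys are the destination groups.
\item[1)] Echo of the records of stage~0.
\item[2)] Coded echo of stage~1. This shows the first board.
\item[3)] The same again. Crew~4 searches the first board during stages~2 and~3.
\item[4)] Let $s$ be the $u$-th slot of its layer. Member $(s,b)$ in group $r$ sends the $u$-th record of its list, if any, on $c(b,r)$. The records arriving in group $b$ form the \emph{second board} of $b$. Their keys are the classes of the destinations.
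\item[5)] Echo of stage~4.
\item[6)] Coded echo of stage~5. This shows the second board.
\item[7)] The same again. Crew~8 searches the second board during stages~6 and~7.
\item[8)] Let $s$ be the $u$-th slot of its layer. Member $(s,y)$ in group $b$ sends a \emph{notice} on $c(y,b)$: the $u$-th record of its list, if any, with the slot and coupler of that record on the second board.
\item[9)] Echo of stage~8. The notices for class $y$ appear on $c(b,y)$.
\item[10)] Member $(s,r)$ in group $b$ has listened to $c(b,r)$ in slot $s$ of stage~4. If it heard a record, of class $y$ say, it has listened to $c(b,y)$ throughout stage~9. It now sends the record on $c(r,b)$, with a flag telling whether the record got a notice.
\item[11)] Echo of stage~9.
\item[12)] Echo of stage~11. The notices appear on $c(b,y)$ again.
\end{enumerate}

A holder in group $r$ whose packet is addressed to group $b$ listens to $c(r,b)$ throughout stage~10. If its record does not appear, it keeps the packet. If the record appears in slot $s$, it sends the packet and the flag on $c(b,r)$ in delivery slot $s$ of the phase of stage~12. Catcher $(k,s,r)$ of group $b$ listens there, and keeps the packet if the flag says that there was no notice.

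In a phase where a processor of group $b$ and class $y$ has none of the above listening duties in the main slots, it listens to $c(b,y)$ in all of them. If it hears a notice for its own packet, it later listens to the indicated coupler in the indicated delivery slot of that job.

\begin{proposition}
\label{pro:schedule}
Main slots and delivery slots have no conflicts, and no processor must listen to two couplers at once. Every packet that gets a notice is delivered. Every other packet is kept by exactly one processor, acting as its source, holder, or catcher.
\end{proposition}
\begin{proof}
Main slots have one sender per coupler by definition. Delivery slots have at most one, because an entry of a second board names at most one packet. Different searches of a group use separate service slots.

Crew $i$ listens to stage $j$ of its job only when $(i,j)$ is one of
\begin{gather*}
(0,0),(0,10),(1,0),(2,1),(3,1),(4,2),\\
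(4,3),(5,4),(6,5),(7,5),(8,6),(8,7),\\
(9,8),(10,4),(10,9),(11,9),(12,11).
\end{gather*}
Cohort $\kappa$ has duty $(i,j)$ in phase $\varphi$ only if $\varphi-\kappa\equiv2^j-2^i\pmod H$. These seventeen differences are distinct integers in $[-2048,1023]$, and $H\ge2^{13}$. So a cohort has at most one duty per phase. Furthermore, two phases in which it has duties differ, modulo $H$, by a number in $[-3071,3071]$. Stages~9 and~12 of a job are $3584$ phases apart. Hence every processor is free during at least one of them, and hears all notices of that job for its class.

By the rule for withholding, no destination of job $k$ is a catcher $(k,\cdot,\cdot)$. So a destination is free to listen in the indicated delivery slot. The last claim follows from the rules for holders and catchers.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $d\ge g\ge2$. With messages of at most one packet and $O(\log n)$ control bits, a $\POPS$ network can route any permutation on-line in
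\[
2d/g+O\big((d/g)^{0.99}\big)+O(\log^*g)
\]
slots with high probability.
\end{theorem}
\begin{proof}
As noted, we may assume that $h$ is large. Run the shuffle and all the jobs. A phase contains at most four showings per group, so by Equation~\ref{eq:service} it has $O(S/m)$ service slots. The number of slots so far is at most
\[
O(\sqrt h)+(H+2^{12})\big(2S+O(S/m)\big)\le2h+O(h/m).
\]
We claim that, with high probability, every group now keeps $O(d/m)$ packets and is the destination of $O(d/m)$ undelivered packets. Fix a shuffle that satisfies Lemma~\ref{lem:shuffle}. This settles the withheld packets and fixes all first boards.

A record fails to be passed on, in stage~4 or stage~8, only for one of four reasons:
\begin{enumerate}
\item[(a)] its key is heavy;
\item[(b)] it comes after the $\mu$-th place of its list;
\item[(c)] its window is bad;
\item[(d)] it is regular and missed.
\end{enumerate}

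\emph{Packets kept by the holders of group $r$.} The first boards of $r$ have total excess at most $X$. So (a) and (b) account for at most $3X$ records. There are at most $30X/(\mu g)$ bad windows, with $t\mu g$ entries each, so (c) accounts for at most $30tX=O(d/m)$. By Lemma~\ref{lem:search}, (d) accounts for at most $2d/m$ with high probability.

\emph{Packets kept by holders and addressed to group $b$.} Key $b$ has total excess at most $X$ over the first boards of all groups. Again (a) and (b) account for at most $3X$ records. These boards have at most $30X/\mu$ bad windows in all, so (c) accounts for at most $t\mu\cdot30X/\mu+X=O(d/m)$. For (d), different boards contribute independently. Each has at most $2\mu\cdot S/\mu=2S$ regular records with key $b$, and the expected total missed is at most $d/m$. By the Chernoff bound, the total is less than $2d/m$ except with probability $\exp(-d/(6m^{23}))$.

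\emph{Packets kept by the catchers of group $b$.} These are exactly the caught packets addressed to $b$. Fix the randomness of all searches of first boards. This fixes the second boards, whose searches use fresh randomness. Stage~4 keeps every record in its layer. So, in job $k$, layer $\lambda$ of the second board of $b$ has at most $B(k,\lambda,b,y)$ records with key $y$. The second boards of $b$ therefore have total excess at most $X$, and the count made for the holders of one group applies unchanged.

This proves the claim. A processor keeps at most one packet as a source, one as a holder, and one as a catcher. The undelivered packets thus form three $O(d/m)$-sparse sets. Theorem~\ref{thm:sparse} routes them in $O((h/m)\log h+\log^*g)$ slots with high probability. Since $m>h^{1/50}/2$, we have $(h/m)\log h=O(h^{0.99})$.
\end{proof}

Together with Proposition~\ref{pro:lower}, this determines the leading term.

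\begin{corollary}
If $g\to\infty$ and $d/g=\omega(\log^*g)$, the optimal worst-case number of slots for permutation routing is $(2\pm o(1))d/g$, both off-line and, with high probability, on-line.
\end{corollary}

\section{Conclusion}

For $d\ge g$, randomization and $O(\log n)$ control bits per message allow a $\POPS$ network to route on-line within an additive $O((d/g)^{0.99}+\log^*g)$ slots of the off-line bound $2\lceil d/g\rceil$. Conflicts can occur in only that many slots, while for large $g$ forbidding them altogether forces $\Omega(\log n)$ slots. We have not tried to optimize the exponent $0.99$, and we make no claim that the lower-order terms are optimal. The gain in the leading constant appears only for enormous $d/g$, so the algorithm of~\cite{mr} remains the practical choice. It would be useful to approach the same constant on networks of realistic size.

\begin{thebibliography}{99}

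\bibitem{pops} D.~Chiarulli, S.~Levitan, R.~Melhem, J.~Teza, and G.~Gravenstreter, ``Multiprocessor interconnection networks using partitioned optical passive star (POPS) topologies and distributed control,'' in \emph{Proc. MPPOI}, 1994.

\bibitem{mr03} A.~Mei and R.~Rizzi, ``Routing permutations in partitioned optical passive stars networks,'' \emph{J. Parallel Distrib. Comput.}, 2003; arXiv:cs/0109027.

\bibitem{sahni} S.~Sahni, ``Matrix multiplication and data routing using a partitioned optical passive stars network,'' \emph{IEEE Trans. Parallel Distrib. Syst.}, vol.~11, 2000.

\bibitem{ds} A.~Datta and S.~Soundaralakshmi, ``Summation and routing on a partitioned optical passive stars network with large group size,'' \emph{IEEE Trans. Parallel Distrib. Syst.}, vol.~14, 2003.

\bibitem{rd} S.~Rajasekaran and J.~Davila, ``Packet routing and selection on the POPS network,'' in \emph{Proc. ICPADS}, 2004.

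\bibitem{mr} A.~Mei and R.~Rizzi, ``On-line permutation routing in partitioned optical passive star networks,'' arXiv:cs/0502093, 2005.

\bibitem{gjlr} L.~A. Goldberg, M.~Jerrum, T.~Leighton, and S.~Rao, ``A doubly logarithmic communication algorithm for the completely connected optical communication parallel computer,'' in \emph{Proc. SPAA}, 1993.

\bibitem{hellman} M.~E. Hellman, ``A cryptanalytic time-memory trade-off,'' \emph{IEEE Trans. Inf. Theory}, vol.~26, 1980.

\bibitem{vb} L.~G. Valiant and G.~J. Brebner, ``Universal schemes for parallel communication,'' in \emph{Proc. STOC}, 1981.

\bibitem{fn} A.~Fiat and M.~Naor, ``Rigorous time/space trade-offs for inverting functions,'' \emph{SIAM J. Comput.}, vol.~29, 1999.

\bibitem{oechslin} P.~Oechslin, ``Making a faster cryptanalytic time-memory trade-off,'' in \emph{Proc. CRYPTO}, 2003.

\bibitem{ikos} Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, and A.~Sahai, ``Batch codes and their applications,'' in \emph{Proc. STOC}, 2004.

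\bibitem{lr} M.~Luby and C.~Rackoff, ``How to construct pseudorandom permutations from pseudorandom functions,'' \emph{SIAM J. Comput.}, vol.~17, 1988.

\bibitem{mv} Y.~Matias and U.~Vishkin, ``Converting high probability into nearly-constant time, with applications to parallel hashing,'' in \emph{Proc. STOC}, 1991.

\bibitem{sw} J.~Schneider and R.~Wattenhofer, ``A new technique for distributed symmetry breaking,'' in \emph{Proc. PODC}, 2010.

\bibitem{lw} C.~Lenzen and R.~Wattenhofer, ``Tight bounds for parallel randomized load balancing,'' in \emph{Proc. STOC}, 2011; arXiv:1102.5425.

\bibitem{dkr} M.~Dietzfelbinger, M.~Kuty{\l}owski, and R.~Reischuk, ``Exact lower time bounds for computing Boolean functions on CREW PRAMs,'' \emph{J. Comput. Syst. Sci.}, vol.~48, 1994.

\bibitem{dfllv} N.~Dafni, Y.~Filmus, N.~Lifshitz, N.~Lindzey, and M.~Vinyals, ``Complexity measures on the symmetric group and beyond,'' in \emph{Proc. ITCS}, 2021; arXiv:2010.07405.

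\bibitem{mcd} C.~McDiarmid, ``Concentration,'' in \emph{Probabilistic Methods for Algorithmic Discrete Mathematics}. Springer, 1998.

\bibitem{dp} D.~Dubhashi and A.~Panconesi, \emph{Concentration of Measure for the Analysis of Randomized Algorithms}. Cambridge University Press, 2009.

\bibitem{cw} J.~L. Carter and M.~N. Wegman, ``Universal classes of hash functions,'' \emph{J. Comput. Syst. Sci.}, vol.~18, 1979.

\end{thebibliography}
\end{document}
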